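# The Price of Non-Overlapping Rules for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rules extracted from a linear classifier are easier to read when they do not overlap. We ask how many extra rules this requirement costs on the worst dataset. For two classes, the cost is a factor that depends only on the number $n$ of features, and this factor is $2^{\Theta(n)}$. If $t$ overlapping rules cover the data without crossing the hyperplane, a simple randomized algorithm finds $O(2.774^n\,t)$ non-overlapping ones in expectation, whatever the weights, the margin and the number of points. Some datasets need $2^{n-o(n)}t$ non-overlapping rules, and some need $e^{n-o(n)}t$ if the rules must come from recursive splitting. With more classes the cost is no longer bounded: for $K$ classes and any fixed $n\ge 2(K-1)$, the worst case is $\Theta(t\log^{K-2}t)$ rules.

**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology

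**General Terms:** Algorithms, Theory

**Keywords:** Rule extraction, linear classifiers, disjoint boxes, approximation algorithms.

## 1. INTRODUCTION

A decision of a linear classifier can be explained by a rule, that is, an axis-parallel box that contains the example and stays on one side of the hyperplane. Fung, Sandilya and Rao [5] gave a recursive algorithm that covers the training points with non-overlapping rules of this kind. They proved convergence, and remarked that overlapping rules might have a problem-dependent advantage. How large can that advantage be?

For a general region it can be polynomial in the number of rules. The union of $t$ horizontal and $t$ vertical crossing strips needs on the order of $t^2$ disjoint rectangles. Inside a halfspace every rule extends to an orthant, and Kaplan, Rubin, Sharir and Verbin [9] decompose a union of $t$ parallel orthants into $O(t^{\lfloor n/2\rfloor})$ disjoint boxes for fixed $n$. This is the best earlier bound for the question that we know of. At the other extreme, disjointness is free when the data consist of *all* true points of a Boolean threshold function [3]. Finding a smallest overlapping cover amounts to piercing homothetic simplices, which has an approximation scheme in fixed dimension [4]. Disjoint box covers have been studied with an area objective [1].

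We show that the answer is linear in $t$, determine its growth with $n$ up to the base of the exponential, and find its exact order in $t$ for several classes.

| Worst-case ratio to the best overlapping cover | Lower bound | Upper bound |
|---|---|---|
| Two classes, non-overlapping rules | $\Omega(2^n/(n\log n))$ | $O(2.774^n)$ |
| Two classes, tree-structured rules | $e^{n-O(n^{5/6})}$ | $O(2.774^n)$ |
| $K$ classes, fixed $n\ge2(K-1)$ | $\Omega(\log^{K-2}t)$ | $O(\log^{K-2}t)$ |

Several of the tools are standard: shifted and compressed quadtrees [8], alternation of splitting and shrinking [2], farthest-first orderings [7], and Chebyshev polynomials as used in [11].

Section 2 discusses what the question means for rule extraction, and Section 3 defines it precisely. Section 4 gives the algorithm and Section 5 analyzes it. Section 6 constructs hard datasets. Section 7 treats more than two classes, and Section 8 lists what remains open.

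Our notation is as follows. For $x\in R^n$, $s(x)$ is the sum of the components and $\|x\|$ is the maximum norm. The closed ball in this norm is $B(x,r)$. The vector of ones is $\mathbf 1$, and $e$ is Euler's number. Vector inequalities, including strict ones, hold in every component. A *box* or *rule* is a product of $n$ intervals of any kind. The set $\mathbb N$ contains $0$.

## 2. PRACTICAL RELEVANCE

A non-overlapping rule set gives each covered case exactly one explanation, and methods for learning interpretable rule sets often penalize overlap [10]. A reviewer must also read every rule, so the set should be short. The classifiers in [5] retain only five or six features, which makes fixed $n$ and growing data a natural regime.

Convergence alone does not guarantee a short rule set. Consider $x_1+x_2<1$ on the unit square. The volume-maximizing variant of [5] draws its rules from a fixed family of dyadic squares. The segment $\{(1/3,y):0\le y<2/3\}$ passes through infinitely many of them. If we put one training point in each of $m$ such squares along the segment, that variant needs $m$ rules, although one rule covers all the points. The algorithm below cannot lose an unbounded factor in this way.

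## 3. HYPERPLANE CLASSIFIERS AND SOUND RULES

Let $P$ be the region assigned to one class, and let $X\subset P$ be a finite nonempty dataset. A rule is *sound* if it lies in $P$. A finite set $Y$ is *sound* if its bounding box $\mathrm{box}(Y)$ is sound.

A rule set is *tree-structured* if it has at most one rule, or if a threshold test on one feature cuts no rule and divides the set into two nonempty tree-structured sets. Such rules do not overlap. The algorithm of [5] produces tree-structured sets under either of its criteria.

Write $\tau(X)$, $\delta(X)$ and $\delta_T(X)$ for the least number of sound rules covering $X$ when the rules are, respectively, unrestricted, pairwise disjoint and tree-structured. Then
$$\tau(X)\le\delta(X)\le\delta_T(X).$$
Every rule can be shrunk to the bounding box of the data it contains. Hence confining the features to a box does not affect these numbers.

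With two classes, $P$ is an open halfspace. We drop the features of weight zero, leaving them unconstrained in the rules. After rescaling, reflecting and shifting the others, $P$ becomes
$$H=\{x: s(x)>0\}.$$
One rule suffices if $n=1$, so we assume $n\ge2$. Let $p(Y)$ be the componentwise minimum of $Y$, and let $\Delta(Y)=-s(p(Y))$. Then $Y$ is sound exactly when $\Delta(Y)<0$.

A cover by $t$ sound rules partitions $X$ into at most $t$ sound sets, which we call *colors*. The *apex* of a color $Y$ is $v=p(Y)+(\Delta(Y)/n)\mathbf 1$. It satisfies
$$s(v)=0,\qquad x>v\ \text{ for every } x \text{ of that color}. \tag{1}$$
For any $Y\subseteq X$, the *apexes of $Y$* are those of the colors occurring in $Y$, and $D(Y)$ is their diameter.

A *cell* is a box $C=\prod_i(z_i,z_i+a_i]$. Its *length* is $L(C)=s(a)$. It is sound exactly when $s(z)\ge0$. A cell containing an unsound set is unsound.

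**Lemma 3.1:** (a) Let $C$ be an unsound cell with upper corner $u$ and length $L$, and let $v$ be an apex of $X\cap C$. Then $u>v$ and $s(u)<L$. The apex $v$ is within $L$ of every point of $C$, and $D(X\cap C)<L$.

(b) If $v$ is an apex of $Y$, then $p(Y)>v-D(Y)\mathbf 1$. In particular, $D(Y)>0$ if $Y$ is unsound.

**Proof:** In (a), $u>v$ follows from (1), and $s(u)=s(z)+L<L$. So the components of $u-v$ are positive and sum to less than $L$. Each therefore lies in $(0,L)$, which gives both distance bounds. In (b), every $x\in Y$ exceeds its own apex, which is at least $v-D(Y)\mathbf 1$. ∎

## 4. EXTRACTING NON-OVERLAPPING RULES

The algorithm alternates two operations. It uses only the data and the classifier. Colors and apexes appear only in the analysis.

### 4.1 Peeling

Let $Y$ be unsound, with $p=p(Y)$ and $\Delta=\Delta(Y)\ge0$. For each $i$, the box $\{x\ge p,\ x_i>p_i+\Delta\}$ is sound. Hence $n$ rules cover all points of $Y$ outside the cube $p+[0,\Delta]^n$.

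### 4.2 Splitting

We use nested grids of levels $\ell=0,1,2,\dots$. The cells of level $0$ have sides $a_i=\sigma2^{-(i-1)/n}$, where $\sigma>4n\operatorname{diam}X$. Each level is obtained from the previous one by halving the longest side.

Up to the order of the coordinates, all cells have the same shape. The cells of level $\ell$ have length $L_\ell=2^{-\ell/n}L_0$, and each of their sides is at least $L_\ell/(2n)$.

The common origin $\xi$ of the grids is uniform in $\prod_i[0,a_i)$. With probability at least $1/2$, the set $X$ lies in one cell of level $0$. We redraw $\xi$ until it does, and then run the following procedure on $X$.

**Algorithm 4.1. DisjointRules$(Y)$.**

1. If $Y$ is sound, output $\mathrm{box}(Y)$ and stop.
2. Set $p=p(Y)$, $\Delta=\Delta(Y)$ and $Z=Y$. For $i=1,\dots,n$, remove from $Z$ the points with $x_i>p_i+\Delta$ and, if there are any, output their bounding box.
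3. If $Z$ is empty, stop. If $Z$ is sound, output $\mathrm{box}(Z)$ and stop.
4. Find the smallest grid cell $C$ containing $Z$. Call DisjointRules on the part of $Z$ in each of the two halves of $C$.

Apart from locating $C$ by repeated halving, a call takes $O(n|Y|)$ operations.

## 5. ALGORITHM PROPERTIES

In this section all implied constants are absolute. A call *splits* if it reaches Step 4.

**Lemma 5.1:** The algorithm terminates with a tree-structured set of sound rules covering $X$. If $S$ calls split, there are at most $(n+1)(2S+1)$ rules.

**Proof:** An unsound $Z$ has two distinct points. So $C$ exists, and both halves receive nonempty proper subsets of $Z$. The calls thus form a finite binary tree with $2S+1$ nodes, and each outputs at most $n+1$ rules. Soundness follows from Section 4.1. The tests in Steps 2 and 4 separate the rules. ∎

To bound $S$, fix a partition into $t=\tau(X)$ colors. Their apexes are distinct, since colors with a common apex could be merged.

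Order the apexes $v_1,\dots,v_t$ so that each is as far as possible from the set of its predecessors [7]. Let $r_j$ be that distance, with $r_1=\infty$, and put $V_r=\{v_j:r_j>r\}$. The points of $V_r$ are more than $r$ apart, and every apex is within $r$ of $V_r$.

Set $\Lambda=24n^3$. For each level $\ell$, put $r=L_\ell/(5\Lambda)$, and let $W_\ell$ consist of the points of $V_r$ that lie within $3L_\ell$ of another point of $V_r$. These sets do not depend on $\xi$.

**Lemma 5.2:** $\sum_\ell|W_\ell|=O(tn\log n)$.

**Proof:** Write $L=L_\ell$. Each point of $W_\ell\cap V_{6L}$ has a neighbor in $V_r$ within $3L$. This neighbor is not in $V_{6L}$, and two points of $V_{6L}$ cannot share it. Hence $|W_\ell|\le2|V_r\setminus V_{6L}|$. The apex $v_j$ belongs to $V_r\setminus V_{6L}$ only if $r_j/6\le L_\ell<5\Lambda r_j$. This holds for at most $1+n\log_2(30\Lambda)$ levels. ∎

Consider a splitting call other than the first, with input $Y$, remainder $Z$ and cell $C$. We call it *ordinary* if $L(C)\le\Lambda D(Y)$, and *accidental* otherwise.

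We bound the number of calls of each kind by counting grid vertices in sets that do not depend on $\xi$. For uniform $\xi$, the expected count is the volume of the set divided by the volume of a cell. Redrawing $\xi$ at most doubles it. The main quantity is
$$\beta_n=\frac{L(C)^n}{n!\operatorname{vol}(C)},$$
which is the same for all grid cells.

**Lemma 5.3:** The expected number of ordinary calls is $O(\beta_n\,tn\log n)$.

**Proof:** The *chain* of a call consists of the grid cells that contain its cell $C$ and lie strictly inside the cell split by its parent. Different calls have disjoint chains.

Let $D=D(Y)$. The parent's cell is unsound and contains $Y$, so its length exceeds $D$ by Lemma 3.1(a). Thus the largest cell of the chain has length greater than $D/2$.

For an ordinary call, let $C^*$ be the largest cell of its chain with length at most $\Lambda D$. Let $\ell$ be its level, $L=L_\ell$ and $r=L/(5\Lambda)$. Then
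$$L/\Lambda\le D<2L.$$

Choose an apex $v$ of $Z$. Some apex $v'$ of $Y$ satisfies $D/2\le\|v-v'\|\le D$. Choose $y,y'\in V_r$ within $r$ of $v,v'$, respectively. They are distinct because $2r<D/2$, and they are at most $3L$ apart. Hence $y\in W_\ell$.

The cell $C^*$ contains the unsound set $Z$. By Lemma 3.1(a), its upper corner lies in the simplex
$$\{u:\ u>y-r\mathbf 1,\ s(u)<L\}.$$
This simplex has volume $(L+nr)^n/n!$. For uniform $\xi$, the expected number of level-$\ell$ vertices in it is $\beta_n(1+n/(5\Lambda))^n\le2\beta_n$. Different calls give different cells $C^*$, so summing over $\ell$ and $y\in W_\ell$ with Lemma 5.2 completes the proof. ∎

**Lemma 5.4:** The expected number of accidental calls is $O(t)$.

**Proof:** Let $D=D(Y)$, and let $v$ be any apex of $Y$. By Lemma 3.1(b), every component of $p-v$ exceeds $-D$. These components sum to $-\Delta$, so $p_i+\Delta-v_i<(n-1)D$ for every $i$. Since $Z\subseteq p+[0,\Delta]^n$, we get $Z\subseteq B(v,(n-1)D)$.

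Take two apexes of $Y$ at distance $D$, and a point of $V_{D/3}$ within $D/3$ of each. These two points are distinct and at most $5D/3$ apart. The later of them, $v_j$, therefore has $D/3<r_j\le5D/3$. It follows that
$$Z\subseteq B(v_j,3nr_j),\qquad L(C)>\Lambda r_j/2.$$
In particular, both halves of $C$ meet $B(v_j,3nr_j)$.

Fix $j\ge2$ and a level with $L_\ell>\Lambda r_j/2$. The side of this ball is at most $\theta$ times any side of a cell, where $\theta=12n^2r_j/L_\ell<1/n$. For uniform $\xi$, the expected number of cells with both halves meeting the ball is at most $\theta(1+\theta)^{n-1}\le3\theta$. Summing over these levels gives at most
$$\frac{3/n}{1-2^{-1/n}}\le6.$$
Different calls split different cells, so we finish by summing over $j$. ∎

**Theorem 5.5:** For every linear classifier and every dataset $X$ in one of its two class regions, the expected number of rules output by Algorithm 4.1 is
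$$O(n^2c^n)\,\tau(X),\qquad c=\frac{e}{\sqrt2\,\ln2}=2.7730\ldots$$
In particular, $\delta(X)\le\delta_T(X)=O(2.774^n)\,\tau(X)$.

**Proof:** The lemmas give $O(\beta_n\,tn^2\log n)$ rules. A cell with sides $2^{i/n}$, $0\le i<n$, has length $1/(2^{1/n}-1)\le n/\ln2$ and volume $2^{(n-1)/2}$. Therefore
$$\beta_n\le\sqrt2\,\frac{n^n}{n!}\,(\sqrt2\ln2)^{-n}=O(c^n/\sqrt n).\qquad∎$$

The bound on $\delta$ extends to infinite $X$, such as the whole union of $t$ sound rules. To see this, identify each interval with its indicator in the compact space $\{0,1\}^R$. For a fixed number of possibly empty rules, being intervals, soundness, disjointness and covering a given point are closed conditions. They can be met for every finite subset of $X$, and hence for $X$. Thus the same factor applies when coverage is measured by volume or by any distribution.

## 6. WORST-CASE DATASETS

In this section the class regions have the form $\{s(x)<\gamma\}$ and the data are integer points. We shrink all non-overlapping rules to the bounding boxes of their data, so their corners are integer points.

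Overlapping covers come from the usual sampling argument. If each point of $X$ lies in at least a fraction $\pi$ of a finite family of sound rules, then
$$\tau(X)\le1+\pi^{-1}\ln|X|. \tag{2}$$
Indeed, more than $\pi^{-1}\ln|X|$ random members leave fewer than one point uncovered in expectation.

### 6.1 Arbitrary Non-Overlapping Rules

**Theorem 6.1:** For every $n\ge2$ there is a dataset with $\delta(X)/\tau(X)=\Omega(2^n/(n\log n))$.

**Proof:** Put $M=n^3$ and $g=n^2$. Take the region $s(x)<M+1$ and the data
$$X=\{x\in\mathbb N^n:s(x)\le M-g\}.$$

Consider the rules $\{x\le v\}$ with $v\in\mathbb N^n$ and $s(v)=M$. Each data point lies in a fraction at least
$$\binom{g+n-1}{n-1}\Big/\binom{M+n-1}{n-1}\ge n^{-(n-1)}$$
of them. Since $|X|\le M^n$, (2) gives $\tau(X)\le1+3n^n\ln n$.

Now let $N$ disjoint sound rules $[l,u]$ cover $X$, and let $U\subset\mathbb N^n$ be the set of integer points in their union. The polynomial $F(z)=\sum_{x\in U}z^{s(x)}$ has degree at most $M$. It agrees with the series $(1-z)^{-n}$ through degree $M-g$. Hence
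$$(1-z)^nF(z)=1+\sum_{j=M-g+1}^{M+n}b_jz^j. \tag{3}$$
Because the rules are disjoint, the same polynomial equals
$$\sum_{[l,u]}z^{s(l)}\prod_{i=1}^n\left(1-z^{u_i-l_i+1}\right),$$
and so $\sum_j|b_j|\le2^nN$.

The polynomial (3) vanishes to order $n$ at $z=1$. Therefore $Q(0)=-\sum_jb_jQ(j)$ for every polynomial $Q$ of degree less than $n$. Let $Q$ be the Chebyshev polynomial $T_{n-1}$, with $[-1,1]$ mapped affinely to $[M-g,M+n]$. On this interval $|Q|\le1$. Put
$$\rho=\frac{M-g}{g+n}=\frac{n(n-1)}{n+1}.$$
The inequality $T_d(y)\ge\frac12(y+\sqrt{y^2-1})^d$ for $y\ge1$ gives
$$2^nN\ge|Q(0)|=T_{n-1}(1+2\rho)\ge\tfrac12(4\rho)^{n-1}.$$
Thus $N\ge\frac14(2\rho)^{n-1}\ge(2n)^{n-1}/(4e^2)$. Dividing by the bound on $\tau(X)$ proves the theorem. ∎

### 6.2 Tree-Structured Rules

The next bound applies to Algorithm 4.1, and to the recursion of [5] with any criterion for choosing rules.

**Theorem 6.2:** For all large $n$ there is a dataset with $\delta_T(X)/\tau(X)\ge e^{n-O(n^{5/6})}$.

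**Proof:** Let $G=\{1,\dots,n\}^n$, $\mu=n(n+1)/2$, $h=\lceil n^{5/3}\rceil$ and $g=2h$. Take the region $s(x)<\mu+h+1$ and the data
$$X=\{x\in G:s(x)\le\mu-h\}.$$

Consider the sound rules $\{x\le v\}$ for which $v$ is a positive integer vector with $\sum_i\max(v_i-n,0)\le g$. Counting by the number $j$ of components above $n$, there are at most
$$\sum_j\binom nj\binom gj n^{n-j}\le n^n\sum_j\frac{g^j}{(j!)^2}\le n^ne^{2\sqrt g}$$
of them. A data point $x$ lies in all those with $v-x\in\mathbb N^n$ and $s(v-x)\le g$, of which there are at least $g^n/n!$. By (2),
$$\tau(X)\le n!\,(n/g)^n\,e^{O(n^{5/6})}. \tag{4}$$

Now take a tree-structured cover with $N$ rules. Its tests divide $G$ into $N$ boxes, each containing one rule. The rest of each box splits into at most $2n$ boxes without data. So $G$ is partitioned into at most $(2n+1)N$ integer boxes $[l,u]$, each with
$$s(u)\le\mu+h\quad\text{or}\quad s(l)>\mu-h.$$
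The mean of $s$ on such a box is $\bar s=(s(l)+s(u))/2$. In both cases,
$$s(u)-s(l)\le g+2|\bar s-\mu|.$$

Choose $x$ uniformly in $G$, and consider the box containing it. Its value $\bar s$ is a conditional expectation of $s(x)$, so
$$E(\bar s-\mu)^2\le\operatorname{Var}s(x)\le n^3/12.$$
At least half of $G$ therefore lies in boxes with $|\bar s-\mu|\le n^{3/2}/2$. By the inequality of arithmetic and geometric means, each such box has at most $((g+n^{3/2}+n)/n)^n$ points. Hence
$$(2n+1)N\ge\frac12\left(\frac{n^2}{g+2n^{3/2}}\right)^n\ge\frac12\,(n^2/g)^n\,e^{-n^{5/6}}.$$
Dividing by (4) gives $N/\tau(X)\ge(n^n/n!)\,e^{-O(n^{5/6})}$. ∎

## 7. MORE THAN TWO CLASSES

A linear classifier with $K\ge2$ classes selects the largest of $K$ affine scores. The region $P$ where one class strictly wins is an intersection of at most $k=K-1$ open halfspaces. In this section, implied constants depend only on $n$ and $K$.

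We treat the halfspaces one at a time. For this we need to control the number of pieces into which each color is cut.

**Lemma 7.1:** If $X\subset H$ is partitioned into $t$ sound colors, then $X$ has a cover by disjoint boxes contained in $H$ such that each color occurs in $O(1+\log t)$ boxes.

**Proof:** We use dyadic cubical cells, translated so that one of them, the root, contains $X$. We may assume that the root is unsound.

Put $\kappa=12n$. For a cube $C$ of side $\sigma(C)$, let $\hat C$ be the set of points within $\kappa\sigma(C)$ of $C$. The *load* of $C$ is the number of apexes in $\hat C$, counted with multiplicity. If $C'\subseteq C$, then $\hat C'\subseteq\hat C$.

If $C$ is unsound and the color with apex $v$ occurs in it, Lemma 3.1(a) gives
$$B(v,11n\sigma(C))\subseteq\hat C\subseteq B(v,13n\sigma(C)). \tag{5}$$
Such a cube has positive load, and a color occurs in only $O(1)$ unsound cubes of any given side. The *rank* of the cube is the integer $j$ for which its load lies in $[2^j,2^{j+1})$.

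We now describe how to *process* an unsound cube $C$ of rank $j$ that contains data. We start with the root.

*Step 1: a center.* Among the dyadic cubes contained in $C$ that contain data and have load at least $2^j$, choose a smallest one, $C_0$. It exists because the data are at positive distance from the apexes. Let $p$ be its lower corner and $\sigma_0$ its side. Since $C_0$ contains data and $\hat C_0$ contains an apex,
$$-n\sigma_0<s(p)\le n(\kappa+1)\sigma_0. \tag{6}$$

A *tile* is a maximal dyadic subcube of $C$ of load less than $2^j$ that contains data. The tiles are disjoint and cover $X\cap C$. For every tile $E$ and $x\in E$,
$$\max\left(\frac{\sigma_0}{2},\frac{\|x-p\|}{4(\kappa+1)}\right)\le\sigma(E)<\frac{\|x-p\|}{\kappa}+2\sigma_0. \tag{7}$$
For the lower bound, the dyadic parent $E'$ of $E$ has load at least $2^j$, so $\sigma(E')\ge\sigma_0$. Also $\hat E'$ and $\hat C_0$ share an apex, because $\hat C$ has fewer than $2^{j+1}$. This gives $\|x-p\|\le2(\kappa+1)\sigma(E')$. The upper bound holds because $\hat E$ cannot contain $\hat C_0$.

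*Step 2: shells.* For $i\ge1$ put $\rho_i=2^{i+2}\sigma_0$. Let $p^i$ be the vertex of the dyadic grid of side $\rho_i$ with $p-2\rho_i\mathbf 1<p^i\le p-\rho_i\mathbf 1$. Define
$$O_i=\{x>p^i\},\qquad Q_i=\{x\le p^i+3n\rho_i\mathbf 1\},\qquad O_0=\emptyset.$$
Both sequences of orthants increase. By (6), $s(p^i)>-3n\rho_i$, so $O_i\setminus Q_i\subset H$.

For $a\le b$ let
$$R[a,b]=(C\cap O_b\cap Q_b)\setminus O_{a-1}.$$
For an apex $y$, let $i(y)$ be the least $i\ge1$ with $\|y-p\|\le\rho_i$. Choose $I$ so large that $R[1,I]=C$ and all $i(y)\le I$.

For $a\le i<b$, the set $R[a,b]$ is the disjoint union of $R[a,i]$, $R[i+1,b]$ and
$$(R[a,b]\cap O_i)\setminus Q_i. \tag{8}$$
The set (8) lies in $H$ and is a box minus two orthants. It therefore splits into at most $n^2$ disjoint sound rules.

The *shell* $R[i,i]$ lies in $B(p,3n\rho_i)$. It is the intersection of $C$ with a union of dyadic cubes of side $\rho_i/2$. By (7), a tile meeting it has side less than $\rho_i/2$, and so lies inside it. Such a tile also has side $\Omega(\rho_i)$, because $\rho_1=8\sigma_0$ and, for $i\ge2$, the shell is at distance at least $\rho_i/2$ from $p$. Hence each shell contains $O(1)$ tiles.

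Suppose that a point $x$ of the color with apex $v$ lies in $R[a,b]$. Since $x>v\ge p^{i(v)}$, we have $a\le i(v)$. Moreover $v<x\le p+3n\rho_b\mathbf 1$. Together with $s(v)=0$ and (6), this gives $\|v-p\|=O(\rho_b)$. So there is an integer $c_0\ge0$, depending only on $n$, such that
$$[a,b]\ \text{ meets }\ [\,i(v)-c_0,\ i(v)\,]. \tag{9}$$

*Step 3: rules.* Give index $i$ the weight
$$\omega_i=1/I+\#\{\text{apexes } y\in\hat C:\ |i(y)-i|\le c_0+1\}.$$
The total weight $\omega$ is $O(\mathrm{load}(C))$. By Gilbert and Moore [6], for any positive weights there is a binary tree with leaves $1,\dots,I$ in this order in which leaf $i$ has depth at most $\log_2(\omega/\omega_i)+2$.

Decompose $C=R[1,I]$ along this tree. At each internal node, output the rules forming (8). In each shell, output the sound tiles and process the unsound ones recursively. Ranks decrease, so the recursion ends. The resulting rules are disjoint and sound, and they cover $X$.

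*Step 4: counting.* Fix a color with apex $v$, and let $\nu(r)$ be the number of apexes in $B(v,r)$. Let $\mathcal C$ be the family of processed cubes in which this color occurs.

We first show that $\mathcal C$ has $O(1)$ members of each rank. The root is alone in its rank. Any other processed cube of rank $j$ has a dyadic parent of load at least $2^{j+1}$. Suppose that $C,C'\in\mathcal C$ have the same rank and $\sigma(C')\le\sigma(C)/4$. Then the neighborhood of the parent of $C'$ lies in $B(v,26n\sigma(C'))$, which lies in $\hat C$ by (5). This contradicts the load of $C$. So each rank involves at most two side lengths, which proves the claim and gives $|\mathcal C|=O(1+\log t)$.

For $C\in\mathcal C$, using its own center and radii, put
$$d(C)=\min(\rho_{i(v)}/4,\ \sigma(C)).$$
Every apex $y\in B(v,d(C))$ lies in $\hat C$ and has $|i(y)-i(v)|\le1$. Thus the leaves in $[i(v)-c_0,i(v)]$ have weight at least $\nu(d(C))$. By (9), the color occurs only at these leaves and their ancestors. Each node outputs $O(1)$ rules. By (5), the number of rules containing this color that are output directly by $C$ is therefore
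$$O\big(1+\log\nu(13n\sigma(C))-\log\nu(d(C))\big). \tag{10}$$

It remains to show that each $r>0$ lies in only $O(1)$ of the intervals $[d(C),13n\sigma(C)]$, $C\in\mathcal C$. Among the cubes whose interval contains $r$, take $C$ of highest rank $j$. There are $O(1)$ cubes of this rank.

Both $\hat C$ and $\hat C_0$ contain at least $2^j$ apexes. They lie within $O(\sigma(C))$ and $O(\rho_{i(v)})$ of $v$, respectively. So a ball of radius $O(d(C))$ around $v$ contains at least $2^j$ apexes. By (5), every $C'\in\mathcal C$ of lower rank has $\sigma(C')=O(d(C))=O(r)$. If its interval contains $r$, it also has $\sigma(C')\ge r/(13n)$. This leaves $O(1)$ side lengths and hence $O(1)$ cubes.

The function $\log\nu$ is nondecreasing with values in $[0,\log t]$. The sum of (10) over $\mathcal C$ is thus $O(1+\log t)$. ∎

**Theorem 7.2:** For every $K$-class linear classifier and every dataset $X$ in one class region,
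$$\delta(X)=O\big(t(1+\log t)^{K-2}\big),\qquad t=\tau(X).$$
If $n\ge2(K-1)$, there is a fixed classifier with datasets of arbitrarily large $t$ for which $\delta(X)=\Omega(t\log^{K-2}t)$.

**Proof:** *Upper bound.* Write $P=H_1\cap\dots\cap H_k$, and partition $X$ into $t$ colors that are sound for $P$. Every subset of a color is sound for every $H_i$.

Apply Lemma 7.1 to $H_1$. Inside each resulting box apply it to $H_2$, intersecting the new boxes with the old one, and continue through $H_{k-1}$. We obtain disjoint boxes in $H_1\cap\dots\cap H_{k-1}$, and each color occurs in $O((1+\log t)^{k-1})$ of them. Finally, apply Theorem 5.5 to $H_k$ inside each box. This uses $O(1)$ rules per color present, which gives the bound.

*Lower bound.* Use features $p_1,q_1,\dots,p_k,q_k$, and hold any others constant. Give our class the score $0$ and the others the scores $p_i-q_i$, so that $P=\{p_i<q_i\text{ for all }i\}$. Identify a point of $P$ with the box $\prod_i(p_i,q_i)\subset R^k$.

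Let $X$ consist of all products of dyadic subintervals of $(0,1)$ that have volume $2^{-h}$. Their number is
$$m=2^h\binom{h+k-1}{k-1}.$$

For fixed $k$, there are $O(2^h)$ points that meet every open box of volume $2^{-h}$ in the unit cube. This is the dispersion bound for Halton–Hammersley sets [12]. Each such point $y$ gives the sound rule $\bigwedge_i(p_i<y_i<q_i)$. Hence $t=O(2^h)$.

If two data points share a sound rule, their $i$-th intervals intersect for every $i$, and are therefore nested. Since $X$ contains $2^h$ pairwise disjoint boxes, $t\ge2^h$.

Now let $N$ disjoint sound rules, each containing data, cover $X$. For one rule, let $J_i$ be the longest $i$-th interval among its data points, and call $J_1\times\dots\times J_k$ its *top*. A rule is a product set, so it contains the point representing its top. Different rules consequently have different tops.

Suppose that the top has volume $2^{g-h}$, where $0\le g\le h$. By nesting, a data point in the rule is determined by the lengths of its intervals. These are $2^{-g_i}|J_i|$ with $g_i\in\mathbb N$ and $\sum_ig_i=g$. So the rule covers at most $\binom{g+k-1}{k-1}$ data points. The number of possible tops of this volume is
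$$2^{h-g}\binom{h-g+k-1}{k-1}\le2^{-g}m.$$
For every $g_0\in\mathbb N$ it follows that
$$m\le N\binom{g_0+k-1}{k-1}+m\sum_{g>g_0}2^{-g}\binom{g+k-1}{k-1}.$$
Choose $g_0$, depending only on $k$, so that the last sum is at most $1/2$. Then $N=\Omega(m)=\Omega(2^hh^{k-1})=\Omega(t\log^{K-2}t)$. ∎

## 8. CONCLUSION & FUTURE DIRECTIONS

For a two-class linear classifier, forbidding overlap multiplies the number of rules by $2^{\Theta(n)}$ in the worst case, and an algorithm that only peels and splits achieves such a factor on every dataset. When there are enough features, each further class costs one more factor of $\log t$.

We have not determined the exact base of the exponential. For tree-structured rules it lies between $e=2.718\ldots$ and $2.774$. The excess in the upper bound comes from cell shape: cubical cells would give $\beta_n=n^n/n!$, but halving one side at a time cannot keep cells cubical. For arbitrary non-overlapping rules our lower bound on the base is only $2$, so it is open whether they can be exponentially more economical than trees. The right power of the logarithm for $n<2(K-1)$ is also open. All results here are worst-case bounds, and the algorithm has not been tested on real data.
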